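# Exact minimax regret with kernel losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full information game with kernel losses of Pacchiano, Chatterji and Bartlett, in which the player and the comparator are restricted to rank-one actions $\Phi(a)$. Gradient descent has regret at most $r\sqrt n$, where $r$ is the radius of the smallest ball containing these actions, and this is optimal when the whole ball is available. We ask whether the rank-one restriction makes the game any easier. For kernels invariant under a connected transitive group it does not: the minimax regret is exactly $r\sqrt n$ at every horizon. This gives $\sqrt n$ for Gaussian and Matérn losses, even on the real line, and $\sqrt{(2-1/d)n}$ for quadratic losses on the unit ball in dimension $d\ge2$. For every kernel the minimax regret is at least $(\sqrt{2/\pi}-o(1))\,r\sqrt n$, and this constant is sharp. For compact action sets, gradient descent is either within $r/2$ of optimal at every horizon or asymptotically suboptimal by a constant factor. We decide which case holds for Gaussian losses on every ball and box and, using the curve shortening flow, for every kernel with at most three features.

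## 1 Introduction

In online learning a player repeatedly picks an action, an adversary picks a loss function, and the player is judged by its regret against the best fixed action. The smallest regret that can be guaranteed over $n$ rounds is the *minimax regret* $\mathcal V_n$. Its order of growth is known for many games, but its exact value for very few.

Pacchiano, Chatterji and Bartlett (2018) introduced games with kernel losses. An action $a$ is mapped to a point $\Phi(a)$ of a reproducing kernel Hilbert space (RKHS), and its loss is $\langle\Phi(a),w\rangle$ for an adversarial vector $w$. What separates their model from earlier work in Hilbert spaces is that only the *rank-one* actions $\Phi(a)$ are available. These form a very thin set. For the Gaussian kernel on the real line they are a curve in an infinite dimensional sphere. One might expect such a set to be easier to compete with than the ball around it, and so we ask:

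> With full information, when is the minimax regret of the rank-one game smaller than that of the smallest ball containing it, and by how much?

Take $\|w\|\le1$, so that a ball of radius $r$ has value $r\sqrt n$. For the four families of losses that motivate their paper, we obtain the following answers.

1. **Linear losses.** If the actions form a smooth simple closed curve on the unit sphere of $\mathbb R^3$, then $\mathcal V_n/\sqrt n\to1$ if and only if the curve bisects the area of the sphere.
2. **Quadratic losses.** For $a^\top Wa+b^\top a$ on the unit ball of $\mathbb R^d$, $d\ge2$, we have $\mathcal V_n=\sqrt{(2-1/d)n}$.
3. **Gaussian losses.** On $\mathbb R^d$ we have $\mathcal V_n=\sqrt n$. On a ball in dimension $d\ge2$, we have $\mathcal V_n=r\sqrt n$ up to an explicit critical size. On every larger ball the value is asymptotically smaller than $r\sqrt n$ by a constant factor.
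4. **Polynomial losses.** For the kernel $(1+a^\top b)^2$ on the unit sphere of $\mathbb R^d$, $d\geq2$, we have $\mathcal V_n=\sqrt{(3-1/d)n}$.

### 1.1 Related Work

For the full information game, Pacchiano et al. (2018) state bounds of order $\sqrt{n\log\mathrm{vol}(\mathcal A)}$ for exponential weights and $n^{3/4}$ for conditional gradient descent. (The first cannot hold as stated when the volume is close to one, since two distinct actions already force regret of order $\sqrt n$.) They also give an $\mathcal O(\sqrt n)$ bound for follow the regularized leader. Later work has concentrated on bandit feedback, where the rates for standard kernels are now known up to logarithmic factors (Iwazaki, 2026; Zhang et al., 2026).

The upper bound $r\sqrt n$ comes from the analysis of Zinkevich (2003). The work closest to ours is that of Abernethy et al. (2008), who proved that it is exact for balls; see also McMahan and Orabona (2014). Their adversary always moves orthogonally to the sum of its past moves. This sum ends in an uncontrolled direction, so their comparator needs a full round sphere of actions. We keep the orthogonal moves and steer the sum onto the thin set. Recent exact analyses of gradient descent take the worst case over domains of a given diameter (arXiv:2612.44646), whereas we fix the domain.

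For two actions the value is asymptotic to $r\sqrt{2n/\pi}$ (Cover, 1965). Together with Jung's inequality between diameter and radius, this gives $(1-o(1))\,r\sqrt{n/\pi}$ for general sets, which is the best earlier general lower bound that we know. Nie et al. (2016) determined the regret of online principal component analysis (PCA) up to constant factors, for rank-one and for spectrally bounded losses.

Our proofs borrow several ideas. Expressing regret through martingales is standard (Abernethy et al., 2009), and we use a constraint reduction of Cutkosky (2020). The potential in Appendix C is the one that Mertens and Zamir (1977) found for the maximal variation of a real martingale. The link between controlled martingales and curvature flows is due to Buckdahn et al. (2001) and Soner and Touzi (2003). It has a game theoretic form (Kohn and Serfaty, 2006) and has been used in finance (Larsson and Ruf, 2021). Martingales with deterministic norm also occur in quantum control (Jacobs, 2003).

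**Contributions.** We find the exact minimax regret, at every horizon, for all kernels invariant under a connected transitive group (Theorem 5). We improve the general lower bound constant from $1/\sqrt\pi$ to the optimal $\sqrt{2/\pi}$ (Theorem 7). We prove a dichotomy for compact action sets (Theorem 9), and resolve it for three dimensional feature spaces (Theorem 11) and for Gaussian losses on balls and boxes (Theorem 13).

**Organization of the Paper.** Section 2 treats invariant kernels and Section 3 general kernels. Section 4 applies the results to quadratic and Gaussian losses on bounded domains. The proofs are in the appendix.

### 1.2 Notation, main definitions and setting

Let $\mathcal K$ be a bounded kernel on a set $\mathcal A$, with separable RKHS $\mathcal H$ and feature map $\Phi(a)=\mathcal K(a,\cdot)$. For $f\in\mathcal H$ we have $f(a)=\langle f,\Phi(a)\rangle$. Write $T=\Phi(\mathcal A)$, let $\mathcal C$ be its closed convex hull, and let $h(x)=\sup_{\theta\in T}\langle\theta,x\rangle$. We assume that $T$ has at least two points.

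In round $t$ the player draws $a_t\in\mathcal A$ and the adversary chooses $w_t\in\mathcal H$ with $\|w_t\|\le1$. The adversary may use the earlier actions, but not the randomness behind $a_t$. The player then observes $w_t$. Replacing the norm bound by $\mathcal G$ multiplies all values by $\mathcal G$.

**Definition 1 (Minimax regret).** The minimax regret is
$$\mathcal V_n=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^n\langle\Phi(a_t),w_t\rangle-\inf_{a\in\mathcal A}\sum_{t=1}^n\langle\Phi(a),w_t\rangle\Big].$$

**Definition 2 (Center, radius and contact set).** The *center* $z$ and the *radius* $r$ are those of the smallest closed ball containing $T$. The *contact set* is $\{\theta\in T:\|\theta-z\|=r\}$.

The center is unique by strong convexity. It lies in $\mathcal C$, because projecting onto $\mathcal C$ does not increase distances to $T$. For normalized kernels it is the embedding of minimal energy.

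**Lemma 3.** *Suppose that $\mathcal K(a,a)$ is constant. Then $z$ is the point of $\mathcal C$ of least norm, that is, the unique $z\in\mathcal C$ with $z(a)\ge\|z\|^2$ for all $a$. Moreover $r^2=\mathcal K(a,a)-\|z\|^2$, and $\Phi(a)$ is a contact point exactly when $z(a)=\|z\|^2$.*

## 2 Invariant Kernels

### 2.1 Gradient Descent and Regret Bound

> **Algorithm 1: Gradient descent from the center**
>
> Set $x_1=z$ and $\eta=r/\sqrt n$. For $t=1,\dots,n$:
> 1. Draw $a_t$ from a distribution with $\mathbb E\,\Phi(a_t)=x_t$.
> 2. Observe $w_t$, and let $x_{t+1}$ be the projection of $x_t-\eta w_t$ onto $\mathcal C$.

If $T$ is not compact, the mean in step 1 can be matched to arbitrary accuracy. The standard analysis bounds the regret by $r^2/(2\eta)+\eta n/2$.

**Proposition 4 (Zinkevich, 2003).** *For every kernel, $\mathcal V_n\le r\sqrt n$.*

### 2.2 The Exact Value

This bound uses nothing about the kernel except the number $r$. Our first result shows that under a continuous symmetry, nothing else can be exploited.

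**Theorem 5.** *Let a connected topological group $G$ act transitively on $\mathcal A$. Suppose that $\mathcal K(ga,gb)=\mathcal K(a,b)$ and that $g\mapsto\mathcal K(ga,b)$ is continuous, for all $a,b$. Then for every $n\ge1$,*
$$\mathcal V_n=r\sqrt n .$$

The adversary is built backwards. We start from one action and repeatedly average the current mixture with a shifted copy of itself. Connectedness lets us tune each shift so that the squared distance to the center drops by $r^2/n$. Run forwards, the adversary tosses a coin in each round to select one of the two copies. Invariance makes the step length the same for every outcome of the earlier tosses.

**Corollary 6.** *The following hold for every $n\ge1$.*

1. *If $\mathcal K(a,b)=\kappa(a-b)$ on $\mathbb R^d$, where $\kappa$ is continuous, $\kappa(0)=1$ and $\kappa$ vanishes at infinity, then $\mathcal V_n=\sqrt n$. This includes all Gaussian and Matérn kernels.*
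2. *If $\mathcal K(a,b)=\kappa(a^\top b)$ on the unit sphere of $\mathbb R^d$, with $d\ge2$ and $\kappa$ continuous, then $\mathcal V_n=\sqrt{(\kappa(1)-\mathbb E\kappa(\omega_1))\,n}$, where $\omega$ is uniform on the sphere.*
3. *For online PCA over rank $k$ projections in $\mathbb R^d$, with loss matrices of Frobenius norm at most one, $\mathcal V_n=\sqrt{k(d-k)n/d}$.*

## 3 General Kernels

### 3.1 A Sharp Lower Bound

Without symmetry the game can be easier than the ball. Asymptotically, the easiest game of a given radius is the one with two actions.

**Theorem 7.** *There is a universal sequence $\epsilon_n\to0$ such that, for every kernel and action set,*
$$\mathcal V_n\ge\big(\sqrt{2/\pi}-\epsilon_n\big)\,r\sqrt n .$$
*The constant $\sqrt{2/\pi}$ is attained when $T$ has two points.*

Thus no structure in the kernel can improve the leading constant of Algorithm 1 by more than 21%.

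### 3.2 A Dichotomy for Compact Action Sets

**Definition 8 (Spherical martingale).** A *spherical martingale* is a continuous $\mathcal H$-valued martingale $(X_t)_{0\le t\le1}$ with $\|X_t\|^2=t$ for all $t$, almost surely. It *ends in $T$* if $z+rX_1\in T$ almost surely.

**Theorem 9.** *If $T$ is compact, the following are equivalent.*

1. *$\mathcal V_n\ge r(\sqrt n-\tfrac12)$ for every $n$.*
2. *$\limsup_n\mathcal V_n/(r\sqrt n)=1$.*
3. *Some spherical martingale ends in $T$.*

We call the game *tight* when these conditions hold. If a player can beat Algorithm 1's guarantee by more than $r/2$ at a single horizon, then it can beat it by a constant factor at all large horizons.

For an example, let $M$ be a closed $k$-dimensional minimal submanifold of a Euclidean unit sphere, so that $\Delta_Mx=-kx$. Let $(B_s)_{s\in\mathbb R}$ be the stationary diffusion on $M$ with generator $\Delta_M/(2k)$. Then $e^{s/2}B_s$ is a martingale, so
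$$X_t=\sqrt t\,B_{\log t}\tag{1}$$
is a spherical martingale and the game on $M$ is tight. In the other direction there are two simple obstructions.

**Proposition 10.** *Let $X$ be a spherical martingale.*

1. *For $t>0$, the law of $X_t$ has no atoms. In particular, a game with compact $T$ and finite contact set is never tight.*
2. *If $\langle f,X_1\rangle$ takes finitely many values for some $f\in\mathcal H$, then it is almost surely zero.*

### 3.3 Three Dimensional Feature Spaces

Suppose that $T\subset\mathbb R^3$, so that the contact set lies on a two dimensional sphere. By a *disc* we mean a closed region of this sphere bounded by one smooth simple closed curve. A disc is *small* if its area is less than half that of the sphere. It need not be round, convex or contained in a hemisphere.

**Theorem 11.** *Let $T\subset\mathbb R^3$ be compact. The game is tight if and only if the contact set cannot be covered by finitely many pairwise disjoint small discs.*

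A smooth simple closed curve on the sphere has such a cover exactly when it does not bisect the area. A bisecting curve lies in no open hemisphere, so its center is the center of the sphere. This gives the statement on linear losses in the introduction. For instance, the seam of a tennis ball is as hard as the whole ball, up to an additive $r/2$. If the seam is displaced slightly so that the two panels have unequal areas, the leading constant drops.

## 4 Application: Quadratic and Gaussian Losses

The main application in Pacchiano et al. (2018) is to losses $a^\top Wa+b^\top a$ on the unit ball, with $W$ symmetric and $\|W\|_F^2+\|b\|^2\le1$. The ball is not a single orbit, but its boundary determines the value.

**Corollary 12.** *For $d\ge2$ and every $n$, this game has $\mathcal V_n=\sqrt{(2-1/d)n}$.*

For Gaussian losses on a ball, the same happens only up to a critical size. Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$ and put $m(x)=\mathbb E e^{x\omega_1}$. The function $\log m(x)-x/2$ is strictly convex, vanishes at zero with negative slope, and tends to infinity. It therefore has a unique positive root $x_d$. Numerically, $x_2\approx2.71$ and $x_3\approx4.31$.

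**Theorem 13.** *Let $\mathcal K(a,b)=\exp(-\|a-b\|^2/2)$.*

1. *Let $\mathcal A$ be a closed ball of radius $R$ in $\mathbb R^d$, $d\ge2$. If $R^2\le x_d$, then for every $n$,*
$$\mathcal V_n=r\sqrt n=\sqrt{\big(1-e^{-R^2}m(R^2)\big)\,n}.$$
*If $R^2>x_d$, the game is not tight.*
2. *If $\mathcal A$ is a compact box in any dimension, the game is not tight.*

By Corollary 6, gradient descent becomes exactly optimal again at $R=\infty$.

## 5 Conclusions

With full information, the radius of the feature set determines the leading constant of the minimax regret to within a factor $\sqrt{\pi/2}$. Under a connected transitive symmetry it determines the regret exactly. Several questions remain open. We do not compute the leading constant for games that are not tight, and we know no analogue of the area criterion beyond three dimensions. We also do not know whether two actions are the easiest case at every finite horizon. Finally, our adversary uses the whole unit ball of $\mathcal H$, and exact values against a rank-one adversary seem to need other methods.

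## References

- J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- J. Abernethy, P. L. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.
- R. Buckdahn, P. Cardaliaguet and M. Quincampoix. A representation formula for the mean curvature motion. *SIAM J. Math. Anal.* 33, 2001.
- T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- M. Gage. Curve shortening on surfaces. *Ann. Sci. École Norm. Sup.* 23, 1990.
- M. Grayson. Shortening embedded curves. *Ann. of Math.* 129, 1989.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- K. Jacobs. How to project qubits faster using quantum feedback. *Phys. Rev. A* 67, 2003.
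- R. Kohn and S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.* 59, 2006.
- M. Larsson and J. Ruf. Relative arbitrage: sharp time horizons and motion by curvature. *Math. Finance* 31, 2021.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.
- J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.* 27, 1977.
- *Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent.* arXiv:2612.44646.
- J. Nie, W. Kotłowski and M. Warmuth. Online PCA with optimal regret. *JMLR* 17, 2016.
- A. Pacchiano, N. S. Chatterji and P. L. Bartlett. Online learning with kernel losses. arXiv:1802.09732, 2018; *ICML*, 2019.
- H. M. Soner and N. Touzi. A stochastic representation for mean curvature type geometric flows. *Ann. Probab.* 31, 2003.
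- G. N. Watson. *A Treatise on the Theory of Bessel Functions.* Cambridge University Press, 1944.
- Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

### Organization of the Appendix and Roadmap of the Proof

Appendix A expresses $\mathcal V_n$ as a supremum over martingales. Appendices B and C construct martingales that prove Theorems 5 and 7. Appendix D passes between discrete and continuous time to prove Theorem 9, and then proves Proposition 10. Appendix E proves Theorem 11, and Appendix F treats the examples. Two classical results that we use are stated in Appendix G.

## A Martingale Form of the Minimax Regret

Call a martingale $S_0,\dots,S_n$ in $\mathcal H$ *admissible* if $S_0=0$ and $\|S_t-S_{t-1}\|\le1$.

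**Lemma 14.** *We have $\mathcal V_n=\sup\mathbb E\,h(S_n)$, where the supremum is over admissible martingales. It may be restricted to those taking finitely many values.*

**Proof.** If the adversary draws $S$ in advance and plays $w_t=S_{t-1}-S_t$, every player has expected loss zero and expected regret $\mathbb E h(S_n)$. This proves the lower bound.

For the upper bound, put $U_0=h$ and $U_{k+1}(x)=\sup\mathbb E\,U_k(x+g)$, where $g$ ranges over finitely valued, mean zero random vectors in the unit ball. Each $U_k$ is Lipschitz, and $U_n(0)$ is the supremum over finitely valued admissible martingales.

Fix $x$. The function $y\mapsto\sup\{\mathbb EU_k(x+g):\|g\|\le1,\ \mathbb Eg=y\}$, again over finitely valued $g$, is concave and bounded on the unit ball. It has a supergradient $q$ at zero, and so
$$U_k(x+g)\le U_{k+1}(x)+\langle q,g\rangle\qquad\text{whenever }\|g\|\le1 .$$
Apply this in round $t$ with $k=n-t$ and $x=\sum_{s<t}\tilde g_s$, and telescope. For any sequence $\tilde g_t$ in the unit ball we obtain vectors $q_t$, each depending only on the past, with
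$$\sum_t\langle\theta-q_t,\tilde g_t\rangle\le U_n(0)\qquad\text{for all }\theta\in T.\tag{2}$$

It remains to move $q_t$ into $\mathcal C$. Let $p_t$ be its projection onto $\mathcal C$, and let $\nu_t$ be the unit vector along $q_t-p_t$, or zero if $q_t=p_t$. With $g_t=-w_t$, define
$$\tilde g_t=g_t-\langle g_t,\nu_t\rangle_+\,\nu_t ,$$
which has norm at most one. We claim that $\langle\theta-p_t,g_t\rangle\le\langle\theta-q_t,\tilde g_t\rangle$ for $\theta\in T$. If $\langle g_t,\nu_t\rangle\le0$, this is immediate. Otherwise $\tilde g_t\perp\nu_t$, so the right side equals $\langle\theta-p_t,\tilde g_t\rangle$, and the claim follows from $\langle\theta-p_t,\nu_t\rangle\le0$.

The player draws $a_t$ with $\mathbb E\Phi(a_t)$ arbitrarily close to $p_t$. By (2), this gives $\mathcal V_n\le U_n(0)$. ∎

Consequently $\mathcal V_n$ is monotone in $T$, invariant under translation, and homogeneous under scaling. It does not depend on the ambient space, since orthogonal projections of admissible martingales are admissible. **In Appendices B–E we normalize so that $z=0$ and $r=1$.**

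## B Proof of Theorem 5

The maps $U_g\Phi(a)=\Phi(ga)$ extend to orthogonal operators. They fix the center, because it is unique. After normalization, $T$ is therefore a single orbit of unit vectors and $0\in\mathcal C$.

**Step 1: every orbit in $\mathcal C$ has zero in its closed convex hull.** This is the Alaoglu–Birkhoff argument. Let $x\in\mathcal C$, and let $y$ be the point of least norm in the closed convex hull of the orbit of $x$. By uniqueness, $y$ is fixed by $G$. Hence $\langle y,\cdot\rangle$ is constant on the orbit $T$, and so on $\mathcal C$. Both $0$ and $y$ lie in $\mathcal C$, so $y=0$.

It follows that $\inf_g\langle x,U_gx\rangle\le0$. If $x$ is a finite convex combination of points of $T$, then $g\mapsto\langle x,U_gx\rangle$ is continuous. Since $G$ is connected, it takes every value in $(0,\|x\|^2]$.

**Step 2: the backward construction.** Fix $0<\epsilon<1/2$ and $x_n\in T$. For $t=n,\dots,2$, given $x_t$ with $\|x_t\|^2=t/n$, use Step 1 to choose $g_t$ with
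$$\langle x_t,U_{g_t}x_t\rangle=\frac{\max\{t-2,\,2\epsilon\}}n,\qquad\text{and set}\qquad x_{t-1}=\frac{x_t+U_{g_t}x_t}2 .$$
Then $\|x_{t-1}\|^2=(t-1)/n$ for $t\ge3$, and $\|x_1\|^2\le(1+\epsilon)/n$. Both $x_t$ and $U_{g_t}x_t$ are at squared distance $\|x_t\|^2-\|x_{t-1}\|^2\le1/n$ from $x_{t-1}$.

**Step 3: the martingale.** By Step 1 there is a finitely valued random point $Z_1$ in the orbit of $x_1$ whose mean $Z_0$ satisfies $\|Z_0\|\le\epsilon/\sqrt n$. For $t\ge2$, given $Z_{t-1}=U_gx_{t-1}$, let $Z_t$ equal $U_gx_t$ or $U_gU_{g_t}x_t$ with probability one half each.

Then $Z$ is a martingale, $Z_n\in T$, and every increment has norm at most $(1+2\epsilon)/\sqrt n$. So $S_t=\sqrt n\,(Z_t-Z_0)/(1+2\epsilon)$ is admissible, and
$$\mathcal V_n\ge\mathbb E\langle Z_n,S_n\rangle=\frac{\sqrt n\,(1-\|Z_0\|^2)}{1+2\epsilon}\ge\frac{1-\epsilon^2}{1+2\epsilon}\sqrt n .$$
Let $\epsilon\to0$ and apply Proposition 4. ∎

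## C Proof of Theorem 7

**Step 1: reduction to a finite set.** For $\epsilon>0$, the origin lies in the closed convex hull of $\{\theta\in T:\|\theta\|>1-\epsilon\}$. Otherwise some unit vector $e$ satisfies $\langle e,\theta\rangle\ge c>0$ on this set, and moving the center slightly along $e$ decreases the radius.

Hence some finite $F\subset T$ has a point in its convex hull at distance at least $1-2\epsilon$ from every point of $F$. After translating, scaling and letting $\epsilon\to0$, it suffices to prove the bound uniformly over finite sets $F$ with $0\in\operatorname{conv}F$ and $\|\theta\|\ge1$ on $F$.

**Step 2: steps of prescribed length.** Let $x=\sum_i\alpha_i\theta_i\in\operatorname{conv}F$ with $\|x\|<1$. Let $g=(\theta_i-x)/\|\theta_i-x\|$ with probability proportional to $\alpha_i\|\theta_i-x\|$. Then $g$ is a unit vector with mean zero. Since $\|\theta_i-x\|\ge1-\|x\|$, the point $x+\delta g$ lies in both $\operatorname{conv}F$ and the unit ball whenever $0\le\delta\le1-\|x\|$.

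**Step 3: the potential.** Define the even analytic function $I$ on $(-1,1)$ by
$$I\big(\operatorname{erf}(y/\sqrt2)\big)=\sqrt{2/\pi}\;e^{-y^2/2}.$$
Differentiation gives $I'=-y$ and $I''=-1/I$. At $\|x\|=s$, the Hessian of $x\mapsto I(\|x\|)$ has eigenvalues $I''(s)$ and $I'(s)/s$. The second is the average of $I''$ over $[0,s]$. Since $I$ decreases on $[0,1)$, both are at least $-1/I(s)$.

Fix $\lambda\in(0,1)$ and put $J(x)=\big(I(\lambda\|x\|)-I(\lambda)\big)/\lambda$ on the unit ball. Then
$$0\le J(x)\le|I'(\lambda)|\,(1-\|x\|),\qquad \nabla^2J(x)\succeq-\frac{\mathrm{Id}}{J(x)}\quad\text{for }\|x\|<1.$$
As $J$ is a smooth function of $\|x\|^2\in[0,1]$, its third directional derivatives are bounded in terms of $\lambda$ alone.

**Step 4: the martingale.** Let $k_0=\lceil I'(\lambda)^2\rceil$ and start at $x=0$. When $k\ge k_0$ rounds remain and $\|x\|<1$, draw $g$ as in Step 2, add it to $S$, and move to
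$$x'=x+\delta g,\qquad \delta=J(x)/\sqrt k\le1-\|x\| .$$
In all other cases take $g=0$ and $\delta=0$. For $k\ge k_0$, Taylor's theorem gives
$$\mathbb EJ(x')\ge\Big(1-\frac1{2k}\Big)J(x)-C_\lambda k^{-3/2}.$$
Since $1-\frac1{2k}\ge\sqrt{1-1/k}$, we obtain
$$\delta+\sqrt{k-1}\;\mathbb EJ(x')\ge\sqrt k\,J(x)-C_\lambda/k .$$
The final point $x_n$ lies in $\operatorname{conv}F$. Using orthogonality of martingale increments and summing over $k$,
$$\mathbb Eh(S_n)\ge\mathbb E\langle x_n,S_n\rangle=\mathbb E\sum_t\delta_t\ge\big(\sqrt n-\sqrt{k_0}\big)J(0)-C_\lambda(1+\log n).$$
This is uniform in $F$, and $J(0)\to\sqrt{2/\pi}$ as $\lambda\to1$. The lower bound follows.

For $T=\{-1,1\}$, the functions $U_k$ of Lemma 14 are convex, so independent signs are optimal increments. Then $\mathcal V_n$ is the mean absolute value of a simple random walk, which is asymptotic to $\sqrt{2n/\pi}$. ∎

## D Spherical Martingales

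For a continuous martingale started at zero, $\|X_t\|^2=2\int_0^t\langle X,dX\rangle+[X]_t$, where $[X]$ is the scalar quadratic variation. By uniqueness of this decomposition, a spherical martingale satisfies
$$[X]_t=t,\qquad\int_0^t\langle X,dX\rangle=0.\tag{3}$$

### D.1 Proof of Theorem 9

Statement 1 implies statement 2 by Proposition 4.

**Statement 3 implies statement 1.** Continue $X$ after time $1$ by adding an independent standard Brownian motion along a fixed unit vector, so that $[X]_t=t$ for all $t$. Put $\sigma_0=0$, and let $\sigma_k$ be the first time after $\sigma_{k-1}$ at which $\|X_t-X_{\sigma_{k-1}}\|^2=1/n$.

Condition on the history at $\sigma_{k-1}$ and write
$$Q_s=\|X_{\sigma_{k-1}+s}-X_{\sigma_{k-1}}\|^2=s+M_s,$$
where $M$ is a continuous martingale. Up to time $\xi=\sigma_k-\sigma_{k-1}$ we have $0\le Q\le1/n$, so optional stopping gives $\mathbb E\xi=1/n$. Itô's formula for $Q^2$ gives
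$$n^{-2}=2\,\mathbb E\int_0^\xi Q_s\,ds+\mathbb E[M]_\xi\ \ge\ \mathbb EM_\xi^2=\operatorname{Var}\xi .$$
Therefore $\mathbb E\sigma_n=1$ and $\operatorname{Var}\sigma_n\le1/n$. The martingale $S_k=\sqrt n\,X_{\sigma_k}$ is admissible, and
$$\mathbb E\langle X_1,S_n\rangle=\sqrt n\;\mathbb E\min\{1,\sigma_n\}=\sqrt n\Big(1-\tfrac12\mathbb E|\sigma_n-1|\Big)\ge\sqrt n-\tfrac12.\tag{4}$$
Since $X_1\in T$, Lemma 14 gives statement 1.

**Statement 2 implies statement 3.** Along a subsequence of horizons, Lemma 14 provides finitely valued admissible martingales $S$ with the following property. If $Z_k=S_k/\sqrt n$ and $\theta\in T$ maximizes $\langle\theta,Z_n\rangle$, then $\mathbb E\langle\theta,Z_n\rangle\to1$. Since $\|\theta\|\le1$ and $\mathbb E\|Z_n\|^2\le1$, it follows that
$$\mathbb E\|Z_n-\theta\|^2\to0\qquad\text{and}\qquad\|Z_n\|^2\to1\ \text{ in }L^1 .$$
Let $\mathcal F_k$ be the filtration of $S$. The bound on the increments gives
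$$\|Z_k\|^2-k/n\ \ge\ \mathbb E\big[\|Z_n\|^2-1\,\big|\,\mathcal F_k\big].$$
The right side tends to zero in $L^1$, uniformly in $k$, and the left side has nonpositive mean. So the left side also tends to zero in $L^1$, uniformly in $k$.

By Doob's inequality, $\max_k\|Z_k-\mathbb E[\theta\mid\mathcal F_k]\|\to0$ in $L^2$. These conditional means lie in the compact set $\mathcal C$. Interpolate $Z$ linearly between the times $k/n$, and project the path onto $\mathcal C$. The projection changes the path by $o(1)$ in $L^2$, uniformly in time.

For a mean zero $g$ in the unit ball, $\mathbb E\|x+g\|^4\le\|x\|^4+8\|x\|^2+3$. By induction, $\mathbb E\|Z_l-Z_k\|^4\le4(l-k)^2/n^2$. Projection is a contraction, so Kolmogorov's criterion shows that the projected paths have a subsequence converging in law in $C([0,1];\mathcal C)$.

These paths are bounded and within $o(1)$ in $L^2$ of martingales, so the limit $X$ is a martingale. The estimates above give $\|X_t\|^2=t$ and $X_1\in T$. ∎

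### D.2 Proof of Proposition 10

**Part 1.** Fix $x\in\mathcal H$ and $s<t$, and put $Q_u=\|X_u-x\|^2$. By (3), $Q$ has drift $1$ and $Q^2$ has drift at most $6Q$. Hence
$$\mathbb E[Q_t\mid\mathcal F_s]=Q_s+t-s,\qquad\mathbb E[Q_t^2\mid\mathcal F_s]\le3(Q_s+t-s)^2 .$$
By Cauchy–Schwarz, $\mathbb P(X_t\ne x\mid\mathcal F_s)\ge1/3$. Since $X$ is continuous, this conditional probability converges to the indicator of $\{X_t\ne x\}$ as $s\uparrow t$. The indicator is therefore almost surely one.

**Part 2.** Let $N_t=\langle f,X_t\rangle$, and let $E$ be the finite set of values of $N_1$. Put $u(y)=\prod_{e\in E}(y-e)^2$. We have $u''>0$ near $E$, and $u$ is bounded away from zero elsewhere. So $u''\ge-Cu$ on $[-\|f\|,\|f\|]$ for some $C$.

Since $d[N]_t\le\|f\|^2dt$, Itô's formula shows that $e^{C\|f\|^2t/2}\,\mathbb Eu(N_t)$ is nondecreasing. It vanishes at $t=1$, and hence at all times. The continuous process $N$ thus stays in the finite set $E$, so it equals $N_0=0$. ∎

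## E Proof of Theorem 11

**Step 1: the flow.** Let $D_1,\dots,D_l$ be disjoint small discs on the unit sphere, and evolve their boundaries by the curve shortening flow (Theorem 15). By Gauss–Bonnet, the area of each disc satisfies $dA/d\tau=A-2\pi$. As $A$ starts below $2\pi$, it decreases and the flow cannot exist forever. So $D_i$ shrinks to a point $p_i$ at a finite time $\tau_i$, and the discs stay disjoint while they exist.

Reverse time by setting $t=e^{-2\tau}$ and $t_i=e^{-2\tau_i}$. Write $D_i(t)$ for the disc at time $t\in(t_i,1]$, and put $D_i(t_i)=\{p_i\}$. If $\gamma(\tau,u)$ is one of the moving boundary curves, set
$$\Gamma(t,u)=\sqrt t\;\gamma\big(-\tfrac12\log t,\,u\big).$$
Let $\vec k$ be the geodesic curvature vector of $\gamma$, and let $\partial_s$ be the arclength derivative along $\Gamma(t,\cdot)$. Then $\partial_s^2\Gamma=(\vec k-\gamma)/\sqrt t$ and $\partial_t\Gamma=(\gamma-\vec k)/(2\sqrt t)$. Therefore
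$$\partial_t\Gamma+\tfrac12\partial_s^2\Gamma=0.\tag{5}$$

**Step 2: some spherical martingale ends outside the interiors of the $D_i$.** Start with the martingale (1) for $M=S^2$, and write $Y_t=X_t/\sqrt t$. Run it until the first time that $Y_t\in D_i(t)$ for some $i$. If this never happens, then $X_1$ lies outside all the discs.

Since $Y_{t_i}$ is uniform on the sphere, almost surely $Y_{t_i}\ne p_i$ for all $i$. So a first hit of $D_i$ occurs after $t_i$, and by continuity it occurs on the boundary. From then on put $X_t=\Gamma(t,U_t)$, where $\Gamma$ corresponds to that boundary and $U$ is the diffusion on the parameter circle with generator $\frac12\partial_s^2$, started at the hitting point. Its coefficients are smooth on the remaining time interval.

By (5) and Itô's formula, $X$ is still a martingale. It satisfies $\|X_t\|^2=t$ and ends on $\partial D_i$.

**Step 3: a barrier.** Let $X$ be any spherical martingale in $\mathbb R^3$, and put $Y_t=X_t/\sqrt t$. Let $\Omega(t)$ be the union of some of the discs $D_i(t)$, all evolving smoothly on an interval $[t',t'']$. We claim that
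$$Y_{t''}\in\Omega(t'')\ \text{ a.s.}\quad\Longrightarrow\quad Y_{t'}\in\Omega(t')\ \text{ a.s.}\tag{6}$$

Let $\delta(t,y)$ be the signed spherical distance to $\partial\Omega(t)$, positive outside. It is smooth on a tube $|\delta|\le\delta_0$. The flow equation says that $\partial_\tau\delta=\Delta\delta$ on the boundary, so in the tube
$$2t\,\partial_t\delta+\Delta\delta=\mathcal O(|\delta|).$$
Put $u=\chi(\delta)$, where $\chi$ is a nondecreasing $C^2$ function, equal to $\max\{\delta,0\}^3$ for $\delta\le\delta_0/2$ and constant for $\delta\ge\delta_0$.

By (3), the matrix quadratic variation of $X$ has a density that is positive semidefinite, has trace one and annihilates $X_t$. This density is a convex combination of matrices $vv^\top$ with $v$ a unit tangent vector at $Y_t$. Apply Itô's formula to $u(t,x/\|x\|)$. The drift of $u(t,Y_t)$ is the corresponding convex combination of the quantities
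$$\partial_tu+\frac1{2t}\operatorname{Hess}u\,(v,v),$$
where the Hessian is taken on the sphere.

Put $\alpha=\langle v,\nabla\delta\rangle$. Since $\operatorname{Hess}\delta$ annihilates $\nabla\delta$, we have $\operatorname{Hess}\delta\,(v,v)=(1-\alpha^2)\Delta\delta$. For $0<\delta\le\delta_0/2$, the displayed quantity multiplied by $2t$ therefore equals
$$3\delta^2\big(2t\,\partial_t\delta+\Delta\delta\big)+\alpha^2\big(6\delta-3\delta^2\Delta\delta\big).$$
For sufficiently small $\delta>0$, the second term is nonnegative and the first is at least $-C\delta^3=-Cu$. For larger $\delta$, the drift is bounded and $u$ is bounded away from zero. For $\delta\le0$, both vanish. So the drift is everywhere at least $-C'u$, and $e^{C't}\,\mathbb Eu(t,Y_t)$ is nondecreasing. This proves (6).

**Step 4: no spherical martingale ends in $\bigcup_iD_i$.** Suppose that one does, and now let $\Omega(t)=\bigcup_{i:\,t_i<t}D_i(t)$. Let $t_*$ be the largest of the $t_i$. By (6), $Y_t\in\Omega(t)$ almost surely for each $t\in(t_*,1]$.

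By continuity, $Y_{t_*}$ lies in $\Omega(t_*)$ or equals one of the points $p_i$. The second event has probability zero by Proposition 10. We may therefore repeat the argument from time $t_*$ with the remaining discs. At time $\min_it_i$ it places $Y$ in the empty set, which is a contradiction.

**Step 5: conclusion.** A spherical martingale that ends in $T$ ends in the contact set. If finitely many disjoint small discs cover this set, then Step 4 and Theorem 9 show that the game is not tight.

Suppose that there is no such cover, and fix $\epsilon>0$. Choose a compact neighborhood of the contact set in the sphere, with smooth boundary and within distance $\epsilon$ of the contact set. Each of its finitely many components is the sphere with the interiors of finitely many disjoint discs removed. Call these discs the holes of the component.

Assume that every component has a hole of area greater than $2\pi$. The closures of the complements of these holes are small discs with disjoint boundaries, and they cover the contact set. Two discs with disjoint boundaries are disjoint, nested, or together cover the sphere. The last case is excluded by area, so the maximal discs form a cover of the forbidden kind.

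Hence some component has only holes of area at most $2\pi$. Shrink its holes slightly, so that they are small and the enlarged component lies within $2\epsilon$ of $T$. Step 2 gives a spherical martingale with $X_1$ in this component. The admissible martingale in (4) then satisfies
$$\mathbb Eh(S_n)\ge\mathbb E\langle X_1,S_n\rangle-2\epsilon\,\mathbb E\|S_n\|\ge\sqrt n-\tfrac12-2\epsilon\sqrt n .$$
Letting $\epsilon\to0$ shows that the game is tight. ∎

## F Proofs for the Examples

**Proof of Lemma 3.** Let $c=\mathcal K(a,a)$ and let $y_0$ be the point of $\mathcal C$ of least norm. It is characterized by $\langle y_0,\theta\rangle\ge\|y_0\|^2$ on $T$. Hence $\|\theta-y_0\|^2\le c-\|y_0\|^2$, with equality exactly when $\langle y_0,\theta\rangle=\|y_0\|^2$. On the other hand, for any $y$,
$$\sup_{\theta\in T}\|\theta-y\|^2\ge c-2\langle y_0,y\rangle+\|y\|^2\ge c-\|y_0\|^2 .$$
So $y_0$ is the center. ∎

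**Proof of Corollary 6.** In part 1, take $G=\mathbb R^d$. The average of $N$ widely separated feature vectors has squared norm close to $1/N$, so $z=0$ by Lemma 3. In parts 2 and 3, take $G=SO(d)$. The Haar average of the feature map is a constant function on $\mathcal A$, so it is the center by Lemma 3. Its squared norm is $\mathbb E\kappa(\omega_1)$ in part 2 and $k^2/d$ in part 3. Apply Theorem 5. ∎

**Proof of Corollary 12.** Here $\Phi(a)=(aa^\top,a)$. On the unit sphere the center is $z=(\mathrm{Id}/d,0)$ and $r^2=2-1/d$. Theorem 5 and monotonicity give the lower bound. For $\|a\|=s\le1$ and $d\ge2$,
$$\|\Phi(a)-z\|^2=s^4+(1-2/d)s^2+1/d\le2-1/d,$$
so Proposition 4 gives the upper bound. ∎

**Proof of Theorem 13.** *Part 1.* Center the ball at the origin. Let $z_\rho$ be the average of $\Phi$ over the sphere of radius $\rho$. At a point of norm $s$ its value is
$$z_\rho(s)=e^{-(s^2+\rho^2)/2}\,m(s\rho),\qquad\text{and}\qquad\|z_\rho\|^2=z_\rho(\rho).$$
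By (7) below, $\log z_\rho(s)$ is a strictly concave function of $s^2$ when $\rho>0$. Its minimum over $[0,R]$ is therefore attained only at endpoints. Also, $z_R(R)\le z_R(0)$ if and only if $m(R^2)\le e^{R^2/2}$, that is, $R^2\le x_d$.

If $R^2\le x_d$, Lemma 3 shows that the ball and its boundary sphere have the same center $z_R$ and the same radius, with $r^2=1-e^{-R^2}m(R^2)$. Apply Theorem 5 to the sphere and Proposition 4 to the ball.

Conversely, suppose that the game is tight. Write $z+rX_1=\Phi(a)$, where $X$ is a spherical martingale and $a$ is a random action. The center is rotation invariant, so it is the average of $\Phi$ under a rotation invariant probability measure on the ball. It extends to a positive, radial, real analytic function on $\mathbb R^d$ that vanishes at infinity. By Lemma 3, the contact set thus consists of the images of finitely many concentric spheres, possibly including the origin.

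Apply Proposition 10 with $f=\Phi(0)$, for which $f(a)=e^{-\|a\|^2/2}$. It shows that $\|a\|$ is almost surely a constant $\rho$. Averaging $z=\mathbb E\Phi(a)$ over rotations gives $z=z_\rho$. By Lemma 3, $z_\rho$ attains its minimum over $[0,R]$ at $s=\rho$. This fails for $\rho=0$, since $z_0$ is strictly decreasing. It fails for $0<\rho<R$ by strict concavity. So $\rho=R$ and $R^2\le x_d$.

*Part 2.* Let $z_i$ be the center for the $i$-th side of the box. It is a positive analytic function vanishing at infinity, so it attains its minimum $\|z_i\|^2$ on that side at finitely many points. The kernel is a product over coordinates. Hence $z(a)=\prod_iz_i(a_i)$ lies in $\mathcal C$ and satisfies $z(a)\ge\prod_i\|z_i\|^2=\|z\|^2$, with equality only on a finite grid. By Lemma 3 the contact set is finite, and Proposition 10 applies. ∎

## G Technical Results

**Theorem 15 (Grayson, 1989; see also Gage, 1990).** *Let $\gamma(0,\cdot)$ be a smooth simple closed curve on the unit sphere $S^2$, and let $\vec k$ denote the geodesic curvature vector. The curve shortening flow $\partial_\tau\gamma=\vec k$ has a smooth solution, consisting of simple closed curves, on a maximal interval $[0,\tau^*)$. If $\tau^*<\infty$, the curves converge to a point as $\tau\to\tau^*$.*

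By the maximum principle, two solutions that start disjoint remain disjoint while both exist.

We also use the product formula for Bessel functions (Watson, 1944, §15.41). Let $d\ge2$, let $I_{d/2-1}$ be the modified Bessel function, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function of order $d/2-1$. Then
$$m(x)=\Gamma(d/2)\,(2/x)^{d/2-1}I_{d/2-1}(x)=\prod_{k\ge1}\Big(1+\frac{x^2}{j_k^2}\Big).\tag{7}$$
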